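\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\din}{\delta_{\mathrm{in}}}
\newcommand{\dout}{\delta_{\mathrm{out}}}
\newcommand{\Gloo}{G^{\mathrm{loo}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Impact of Sampling Attacks on Meta Reinforcement Learning:\\ A Square-Root Threshold and an Optimal Defense}
\author{Claude}
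\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Meta reinforcement learning (meta RL) trains a policy to adapt from a batch of $M$ trajectories. An attacker who rescales the rewards of sampled batches can corrupt this training. Li, Lei and Zhu introduced these sampling attacks and left open how much damage they can do and how to defend against them. We answer both questions for the unbiased stochastic gradient learner that they study. If the multiplier $\delta\in[1-\rho,1+\rho]$ may depend on the batch, its effect is amplified by $\sqrt M$. In the limit of large batches and small steps, the training trajectories that an attacker can produce are exactly the solutions of an explicit differential inclusion, and one sign rule produces all of them. This gives the value of the attacker's problem and the critical budget, with its constant, for holding the learner at a target. Under a nondegeneracy condition, a budget of order $M^{-1/2}$ installs any target policy. We then construct, for any fixed number of adaptation steps, a meta-gradient estimator that uses the same samples, is exactly unbiased on clean data, and has bias $\mathcal O(\rho)$ under every attack. With batches of size $M$, its variance on each task is $\mathcal O(1/M)$, against $\Theta(M)$ for the standard unbiased estimator. It finds an $\mathcal O(\rho)$-stationary point, and no learner can guarantee better.
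\end{abstract}

\section{Introduction}
Meta reinforcement learning (meta RL) seeks a policy that performs well on a new task after a short period of adaptation. In the model-agnostic formulation \cite{finn}, training uses two sampling processes. An inner batch of $M$ trajectories drives a policy gradient step, and an outer batch evaluates the adapted policy. The SG-MRL algorithm \cite{fallah} combines the two into an unbiased estimate of the meta-gradient.

Li, Lei and Zhu \cite{li} observed that these sampling processes can be attacked. Their attacker multiplies all rewards in a batch by one scalar $\delta$, and they analyze two schemes that search for a stationary point of a minimax surrogate of its objective. Stationarity does not measure the harm done. They leave open the quantification of the performance loss, the analysis of optimal attacks that may touch only part of the data, and the design of a defense with guarantees.

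The answers depend on a feature of the meta-gradient that the ordinary policy gradient lacks. SG-MRL multiplies the outer return by the score of the \emph{whole} inner batch, a random vector of size $\sqrt M$. The product has a bounded mean only because its two factors are nearly uncorrelated. An attacker who scales rewards by $1+\rho$ when the score points toward a target, and by $1-\rho$ otherwise, destroys this cancellation. It creates a drift of size $\rho\sqrt M$ toward the target, while the true meta-gradient stays bounded. Larger inner batches therefore make the learner easier to control.

\textbf{Contributions} 1) We solve the attacker's problem in the limit of large batches and small steps, under both magnitude and volume constraints and with nonasymptotic error bounds (Theorem~\ref{thm:value}). 2) We find the exact budget at which a target policy can be enforced. Above it the learner is held there for exponentially long, and below it the learner escapes from every attack (Theorem~\ref{thm:threshold}). 3) When the tasks share their dynamics, an attacker who never sees the policy parameters can make the learner ascend a reward function of the attacker's choice (Theorem~\ref{thm:blind}). 4) We give an unbiased estimator that removes the amplification, and we prove that its robustness is optimal up to a constant (Theorems~\ref{thm:defense} and~\ref{thm:lower}). The same estimator removes the dependence on $M$ that underlies the bias--variance trade-off described in \cite{tang,vuorio}.

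\section{Related Works}
\textbf{Reward Poisoning} For single-task RL, the feasibility of forcing a target policy is studied in \cite{zhang20,rangi}, and is characterized for linear MDPs in \cite{aguilar}. These conditions are governed by the values and structure of the MDP. Our threshold comes from the learner's estimator and tends to zero with $1/\sqrt M$ on a fixed problem. Robust single-task policy gradient is studied in \cite{zhang21}, and a practical defense for in-context RL is proposed in \cite{icrl}. Our attack model is taken from \cite{li}, with the changes described in Section~\ref{sec:model}.

\textbf{Poisoning as Control} Online poisoning is formulated as optimal control in \cite{zhangzhu} and analyzed for teacher--student models in \cite{margiotta}. Lu, Kamath and Yu \cite{lu} obtain thresholds in supervised learning by asking when zero belongs to the set of poisoned gradients, and our critical budget has the same geometric meaning. That an attacker can exploit gradient noise is known from \cite{baruch,shumailov}. Our steering argument uses the extremal shift of Krasovskii and Subbotin \cite{ks}, a relative of Blackwell approachability. Differential inclusions as limits of stochastic approximation are developed in \cite{bhs}.

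\textbf{Biased and Unbiased Meta-Gradients} The unbiased score function estimator appears in \cite{alshedivat,fallah}. Tang \cite{tang} shows that its variance can be $\Theta(M)$, and linearizes it to obtain variance $\mathcal O(1/M)$ with bias $\mathcal O(M^{-1/2})$ for one adaptation step. This is the closest work to our defense. The trade-off between bias and variance is examined further in \cite{vuorio,beck}, and the recent analysis in \cite{beik} also uses a biased estimator. Our construction combines three known devices: leave-one-out baselines \cite{wolpert,mnih}, differentiation of an off-policy value estimate \cite{tang21}, and telescoping importance weights as in doubly robust evaluation \cite{jiang}. To our knowledge, it is the first unbiased estimator for this objective whose variance decreases with $M$.

\section{Preliminaries}\label{sec:pre}
There are finitely many tasks. Task $i$ has probability $p_i>0$ and is a Markov decision process (MDP) with horizon $H$ and reward function $r_i$. Under the policy $\pi(\cdot|\cdot;\theta)$, $\theta\in\R^d$, a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has law $q_i(\cdot;\theta)$. Its return is $R(\tau)$, its return from step $h$ onward is $R^h(\tau)$, and $J_i(\theta)=\E R(\tau)$. Write $\pi(\tau;\theta)=\prod_h\pi(a_h|s_h;\theta)$. The score, the policy gradient sample and the Fisher information are
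\[
\psi(\tau;\theta)=\nabla\log\pi(\tau;\theta),\qquad
g_i(\tau;\theta)=\sum_h R^h(\tau)\nabla\log\pi(a_h|s_h;\theta),\qquad
F_i(\theta)=\E_{q_i}[\psi\psi^\top].
\]
For a batch $\D$, let $\hat\nabla J_i(\theta,\D)$ be the average of $g_i$, let $\hat R(\D)$ be the average return, and let $S(\D)=\sum_{\tau\in\D}\psi(\tau;\theta)$. The meta objective with $|\D|=M$, and its large-batch limit, are
\[
L(\theta)=\E_{i\sim p}\E_{\D\sim q_i(\cdot;\theta)}J_i\big(\theta+\alpha\hat\nabla J_i(\theta,\D)\big),\qquad
L_\infty(\theta)=\E_{i\sim p}J_i(\bar\theta_i),\qquad \bar\theta_i=\theta+\alpha\nabla J_i(\theta).
\]

Throughout, $|r_i|\le 1/H$ and the policy satisfies the smoothness conditions of \cite{fallah}, stated in Appendix~\ref{app:regular}. The letter $C$ and the notation $\mathcal O(\cdot)$ hide constants that depend only on $H$, $\alpha$ and these conditions. In particular they do not depend on batch sizes, the meta step size or the attack budget. We write $\|v\|_F=(v^\top Fv)^{1/2}$.

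\section{Sampling Attack Models}\label{sec:model}
At iteration $t$, the learner draws $I$ tasks independently from $p$. For each, it samples an inner batch $\D^1$ of $M$ trajectories under $\theta_t$. The attacker then chooses a multiplier $\delta=1+\rho u$ for each sampled task. Following \cite{li}, the inner and outer rewards are multiplied by
\[
(\din,\dout)=(\delta,1),\quad(1,\delta),\quad\text{or}\quad(\delta,\delta)
\]
in the Inner, Outer and Combined Sampling Attack (ISA, OSA, CSA), respectively. The learner adapts to $\theta'=\theta_t+\alpha\din\hat\nabla J_i(\theta_t,\D^1)$, samples an outer batch $\D^2$ of $M'$ trajectories under $\theta'$, and computes
\begin{equation}\label{eq:G}
G=\dout\big(\Id+\alpha\din\nabla_\theta\hat\nabla J_i(\theta_t,\D^1)\big)\hat\nabla J_i(\theta',\D^2)+\big(\dout\hat R(\D^2)-b\big)S(\D^1).
\end{equation}
With $\delta=1$ and $b=0$, this is the SG-MRL estimator in the form used in \cite{li,tang}. We allow any baseline $b\in[-2,2]$ that depends on earlier iterations and on the sampled task indices. The update is $\theta_{t+1}=\theta_t+\eta\bar G_t$, where $\bar G_t$ averages \eqref{eq:G} over the $I$ tasks and $\theta_0$ is fixed. Let $\F_t$ be the history before iteration $t$, and call $m_t=\E[\bar G_t|\F_t]$ the \emph{drift}.

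\begin{definition}
Let $\rho,\beta\in(0,1]$. A $(\rho,\beta)$-attack chooses each $u\in[-1,1]$ as a possibly randomized function of the history, the sampled tasks and their inner batches, subject to $\PP(u\ne0\mid\F_t,i)\le\beta$.
\end{definition}

Thus $\rho$ is the magnitude budget and $\beta$ is the volume budget. The attacker wants to minimize the testing performance $\E L(\theta_N)$ after $N$ iterations. The attacker of \cite{li} also observes the trajectories and the current policy. However, the two schemes there use one multiplier for all tasks and fix it before the batch is drawn. We use one multiplier per sampled task and let it depend on the batch. For ISA and CSA, this requires withholding the inner rewards until the batch is complete. OSA needs no delay.

\textbf{From Stackelberg to Optimal Control} Define the \emph{leverage} of task $i$ as the derivative of $\dout J_i(\theta+\alpha\din\nabla J_i(\theta))$ at $\delta=1$:
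\[
\ell_i^{\rm ISA}(\theta)=\alpha\ip{\nabla J_i(\bar\theta_i)}{\nabla J_i(\theta)},\qquad
\ell_i^{\rm OSA}(\theta)=J_i(\bar\theta_i),\qquad
\ell_i^{\rm CSA}=\ell_i^{\rm ISA}+\ell_i^{\rm OSA}.
\]
We fix one of the three models and write $\ell_i$. For a standard normal $Z$, let $z_\beta\ge 0$ satisfy $\PP(|Z|\ge z_\beta)=\beta$. Put
\[
c=\rho\sqrt M,\qquad \kappa_\beta=\E\big[|Z|\mathbf 1\{|Z|\ge z_\beta\}\big]=\sqrt{2/\pi}\,e^{-z_\beta^2/2},\qquad \sigma=1+c+\sqrt{M/I}.
\]
Here $c$ is the effective budget and $\sigma$ is the noise level of $\bar G_t$. With $\mathbb B$ the closed unit ball, consider the convex set
\[
\V(\theta)=\nabla L_\infty(\theta)+c\kappa_\beta\sum_ip_i\,\ell_i(\theta)F_i(\theta)^{1/2}\mathbb B .
\]
Its support function is
\[
\Lambda(\theta,v)=\ip{v}{\nabla L_\infty(\theta)}+c\kappa_\beta\,h(\theta,v),\qquad h(\theta,v)=\sum_ip_i|\ell_i(\theta)|\,\|v\|_{F_i(\theta)} .
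\]
The next result identifies $\V(\theta_t)$ with the drifts available to the attacker.

\begin{proposition}\label{prop:drift}
Let $v$ be $\F_t$-measurable. Every $(\rho,\beta)$-attack satisfies
\[
\ip v{m_t}\le\Lambda(\theta_t,v)+C(1+c)^2\|v\|/\sqrt M .
\]
The rule
\begin{equation}\label{eq:sign}
u=\sign\big(\ell_i(\theta_t)\ip{v}{S(\D^1)}\big)\,\mathbf 1\big\{|\ip v{S(\D^1)}|\text{ is in the top $\beta$ fraction of its law given }\F_t,i\big\},
\end{equation}
with ties broken at random, satisfies $\ip v{m_t}\ge\Lambda(\theta_t,v)-C(1+c)^2\|v\|/\sqrt M$.
\end{proposition}

For comparison, scaling rewards by $1\pm\rho$ changes an ordinary policy gradient estimate by at most $C\rho$, whatever the batch size.

\section{Optimal Sampling Attacks}\label{sec:attack}
\textbf{Tracking Attack} The attacker chooses a path $x(\cdot)$ in parameter space and applies \eqref{eq:sign} with $v=x(t\eta)-\theta_t$. When $\beta=1$, the only information it needs about the environment is the sign of $\ell_i$, and this is often known in advance. For OSA it is the sign of the rewards, if they have one sign. For ISA, $\ell_i\ge\frac\alpha2\|\nabla J_i\|^2$ whenever $\alpha\sup_\theta\|\nabla^2J_i\|\le\frac12$. When $\beta<1$, the attacker also needs the quantile in \eqref{eq:sign}.

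\textbf{Blind Attack} The attacker chooses its own reward $R^\dagger(\tau)\in[0,1]$. Let $X_k$ be the sum of $R^\dagger$ over the inner batch of the $k$th sampled task, with $X_{I+1}=X_1$. The attack is the OSA with
\begin{equation}\label{eq:blind}
u_k=\sin\big((X_k-X_{k+1})/\sqrt M\big).
\end{equation}
It uses only the observed states and actions.

\textbf{Optimality of Tracking Attack} Call a path $x(\cdot)$ \emph{admissible} if it is absolutely continuous and
\[
x(0)=\theta_0,\qquad \dot x(s)\in\V(x(s))\quad\text{for almost every }s.
\]

\begin{theorem}\label{thm:value}
Fix $c,T>0$. Let $M\ge c^2$, $\rho=c/\sqrt M$, $\eta=T/N\le1$, and $\epsilon=\sigma\sqrt\eta+M^{-1/2}$. There is a constant $C'$, depending only on $C$, $c$ and $T$, such that the following hold.
\begin{enumerate}[(a)]
\item For every $(\rho,\beta)$-attack there is a random admissible path with $\max_{t\le N}\E\|\theta_t-x(t\eta)\|^2\le C'\epsilon^2$.
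\item For every admissible path, Tracking Attack achieves $\max_{t\le N}\E\|\theta_t-x(t\eta)\|^2\le C'\epsilon^2$.
\item Consequently,
\[
\Big|\inf_{(\rho,\beta)\text{-attacks}}\E L(\theta_N)-\inf_{x\text{ admissible}}L_\infty(x(T))\Big|\le C'\epsilon .
\]
\end{enumerate}
\end{theorem}

The error vanishes when $M\to\infty$ and $\eta(1+M/I)\to0$. The second condition is the usual one that makes the noise of the unattacked learner small. The two budgets enter the limit only through $\rho\sqrt M\kappa_\beta$, where $\kappa_\beta\sim\beta\sqrt{2\log(1/\beta)}$ as $\beta\to0$.

\textbf{The Critical Budget} Call $\theta$ \emph{regular} if $\sum_ip_i|\ell_i(\theta)|F_i(\theta)$ is positive definite. For regular $\theta$, define
\[
c^*(\theta)=\max_{\|v\|=1}\frac{\ip v{\nabla L_\infty(\theta)}}{\kappa_\beta\,h(\theta,v)},
\]
and let $\Omega_c$ be the open set of regular points with $c^*(\theta)<c$.

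\begin{theorem}\label{thm:threshold}
Fix $c>0$, $\beta$ and a target $\theta^\dagger$, and let $\rho=c/\sqrt M$. In each case below, there are positive constants $M_0,\epsilon_0,T_0,\gamma$, independent of $M,M',I,\eta$, such that the conclusion holds for all $M\ge M_0$.
\begin{enumerate}[(a)]
\item If $\theta_0$ and $\theta^\dagger$ lie in the same connected component of $\Omega_c$, then a Tracking Attack satisfies, for all $\epsilon\in(0,\epsilon_0]$ and $N\ge1$,
\[
\PP\big(\|\theta_t-\theta^\dagger\|\le\epsilon\ \text{ for all }\ T_0/\eta\le t\le N\big)\ge1-3N\exp\Big(-\frac{\gamma\epsilon}{\eta\sigma^2}\Big).
\]
\item If $\theta^\dagger$ is regular and $c<c^*(\theta^\dagger)$, then under every $(\rho,\beta)$-attack, a learner within distance $\epsilon_0$ of $\theta^\dagger$ leaves this ball after at most $T_0(1/\eta+\sigma^2)$ iterations in expectation.
\end{enumerate}
\end{theorem}

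Suppose, for example, that the tasks share their dynamics, so that $F_i=F$, and that the rewards have one sign. The critical magnitude for holding the learner at $\theta^\dagger$ by OSA with $\beta=1$ is then
\[
\rho^*=\sqrt{\frac{\pi}{2M}}\ \big\|\nabla\log|L_\infty(\theta^\dagger)|\big\|_{F(\theta^\dagger)^{-1}} .
\]
Reducing the learner's step size, the heuristic defense proposed in \cite{li}, does not stop Tracking Attack. It slows the learner and the attack by the same factor, and it makes the attacker's control more precise.

\begin{corollary}[Any target can be installed]\label{cor:any}
Consider finite MDPs and tabular softmax policies, with one logit per state fixed at zero. Suppose that every state is reachable in some task, and that the rewards are all positive or all negative. Then for all $\theta_0$, $\theta^\dagger$ and $\beta$, there is a finite $c$ for which the conclusion of Theorem~\ref{thm:threshold}(a) holds under OSA.
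\end{corollary}

The target may be nearly the worst meta policy. A \emph{constant} positive multiplier in OSA, by contrast, does not even change the maximizers of $L$. For small effective budgets the loss is quadratic.

\begin{corollary}[Performance loss]\label{cor:loss}
Let $\theta_0$ be a regular local maximum of $L_\infty$, with $\ip{\nabla L_\infty(\theta)}{\theta_0-\theta}\ge\mu\|\theta-\theta_0\|^2$ near $\theta_0$ for some $\mu>0$. For $T\ge1$ and all sufficiently small $c$, the limiting loss $L_\infty(\theta_0)-\inf_xL_\infty(x(T))$ lies between two positive multiples of $\kappa_\beta^2\rho^2M$. The multiples depend on the problem but not on $c$, $\beta$ or $T$.
\end{corollary}

\textbf{Nonasymptotic Analysis of Blind Attack} For an overparameterized policy the Fisher information can be singular, and it is more natural to prescribe a behavior than a parameter. The next result needs no regularity of this kind.

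\begin{theorem}\label{thm:blind}
Suppose that the tasks share their initial distribution and transitions, that $I\ge2$ and $\beta=1$, and that all returns are at least $R_0>0$. Let $J^\dagger(\theta)=\E R^\dagger(\tau)$. Under Blind Attack,
\[
m_t=\nabla L_\infty(\theta_t)+\lambda(\theta_t)\nabla J^\dagger(\theta_t)+\mathcal O(\rho+M^{-1/2}),\qquad \lambda(\theta)\ge\tfrac34R_0\,\rho\sqrt M,
\]
and
\[
\frac1N\sum_{t<N}\E\|\nabla J^\dagger(\theta_t)\|^2\le\frac{C}{R_0^2\rho^2M}+\frac{C}{R_0\rho\sqrt M}\Big(\frac1{\eta N}+\eta\sigma^2\Big).
\]
If all returns are at most $-R_0$, the same holds with the sign of \eqref{eq:blind} reversed.
\end{theorem}

For any fixed $\rho>0$ and large $M$, SG-MRL thus becomes a policy gradient method for the attacker's reward.

\section{Robust Training against Sampling Attacks}\label{sec:defense}
We defend against a larger class of attacks. The attacker may report any rewards $\tilde r$ with $|\tilde r|\le2/H$, a bound that the learner can enforce by clipping. Define the distortion of a batch as $\Delta(\D)=|\D|^{-1}\sum_{\tau\in\D}\sum_h|\tilde r_h-r_h|$. An attack \emph{has distortion at most $\Delta$} if $\E[\Delta(\D)|\F_t]\le\Delta$ for every batch of every iteration $t$. A $(\rho,\beta)$-attack has distortion at most $\rho\beta$. Arbitrarily rewriting the rewards of a fraction $\beta$ of the trajectories has distortion at most $3\beta$.

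We also allow a fixed number $K$ of adaptation steps, and constants may now depend on $K$. Starting from $\phi_1=\theta$, the learner samples $\D^k$ of size $M$ under $\phi_k$ and sets $\phi_{k+1}=\phi_k+\alpha\hat\nabla J_i(\phi_k,\D^k)$ for $k\le K$. It then samples $\D^{K+1}$ of size $M'$ under $\phi_{K+1}$. The objective, defined with true rewards, is $L^{(K)}(\theta)=\E J_i(\phi_{K+1})$, so that $L^{(1)}=L$.

\textbf{Leave-One-Out Meta-Gradient} We credit each inner trajectory only with the change in return caused by including it in the update. That change is $\mathcal O(1/M)$. We estimate it by reweighting a single outer batch, so that the attacker's perturbation is multiplied by the same small factor. Let
\[
\hat J(\phi)=\frac1{M'}\sum_{\tau\in\D^{K+1}}R(\tau)\frac{\pi(\tau;\phi)}{\pi(\tau;\phi_{K+1})}.
\]
For $K=1$, the estimator is
\[
\Gloo=\big(\Id+\alpha\nabla_\theta\hat\nabla J_i(\theta,\D^1)\big)\nabla\hat J(\phi_2)+\sum_{\tau\in\D^1}\Big[\hat J(\phi_2)-\hat J\Big(\phi_2-\frac\alpha Mg_i(\tau;\theta)\Big)\Big]\psi(\tau;\theta).
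\]
For general $K$, write $\D^k=(\tau_1,\dots,\tau_M)$ and define
\[
U(\phi)=\phi+\alpha\hat\nabla J_i(\phi,\D^k),\qquad U_j(\phi)=U(\phi)-\frac\alpha Mg_i(\tau_j;\phi),\qquad W_j(\phi)=\prod_{l\le j}\frac{\pi(\tau_l;\phi)}{\pi(\tau_l;\phi_k)},
\]
with $W_0=1$. Let $\T_k$ be the linear operator
\begin{equation}\label{eq:T}
\T_kf=f\circ U+\sum_{j=1}^M(W_j-W_{j-1})\,(f\circ U-f\circ U_j).
\end{equation}
The estimator is $\Gloo=\nabla(\T_1\cdots\T_K\hat J)(\theta)$, where the sampling points $\phi_k$ are held fixed in the differentiation. Everything is computed from the reported rewards.

\begin{theorem}\label{thm:defense}
For all $M,M'\ge1$, the following hold.
\begin{enumerate}[(a)]
\item Without attack, $\E\Gloo=\nabla L^{(K)}(\theta)$, and for each task $i$,
\[
\E\big[\|\Gloo-\E[\Gloo|i]\|^2\,\big|\,i\big]\le C(1/M+1/M').
\]
\item Under every attack of distortion at most $\Delta$, $\|\Gloo\|\le C$ and $\|\E[\Gloo|\F_t]-\nabla L^{(K)}(\theta_t)\|\le C\Delta$.
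\item Under every such attack, gradient ascent with $\Gloo$, any $I\ge1$ and $\eta=N^{-1/2}$ satisfies
\[
\frac1N\sum_{t<N}\E\|\nabla L^{(K)}(\theta_t)\|^2\le C\big(N^{-1/2}+\Delta^2\big).
\]
\end{enumerate}
\end{theorem}

At the budget $\rho=c/\sqrt M$, which suffices to control SG-MRL, the attack contributes only $\mathcal O(c^2/M)$ to the bound in (c). The dependence on $\Delta$ cannot be improved, even against a constant multiplier and with unlimited data.

\begin{theorem}\label{thm:lower}
There are a policy class, a step size $\alpha$ and a constant $c_0>0$ with the following property. For every $M\ge1$, every $\rho\in(0,1]$ and every learner, there are a two-task problem and a CSA with constant $\delta\in\{1,1+\rho\}$ under which the learner's output $\hat\theta$ satisfies $\E\|\nabla L(\hat\theta)\|\ge c_0\rho$.
\end{theorem}

These results also cover the Intermittent and Persistent Attacks of \cite{li} with $|\delta-1|\le\rho$. If $\delta$ is fixed before the batch is drawn, both \eqref{eq:G} and $\Gloo$ are unbiased for the gradient of the same rescaled objective. By Theorem~\ref{thm:defense}(b), SG-MRL then has bias $\mathcal O(\rho)$, uniformly in $M$. The factor $\sqrt M$ is therefore due entirely to the dependence of $\delta$ on the current batch.

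\section{Discussion}
The impact of a sampling attack on SG-MRL is governed by $\rho\sqrt M$ and the Fisher information of the policy. A change of estimator reduces it to order $\rho$, which is unavoidable, without extra samples and without bias.

The attack theorems concern one adaptation step and plain gradient ascent with the full score term in \eqref{eq:G}. Many implementations drop or linearize that term \cite{tang}. They are biased, and our attack theorems do not apply to them. The defense guarantees stationarity, not global optimality. It needs $\mathcal O(M^KM')$ likelihood evaluations per task, and our bounds on its constants grow quickly with $K$, so it is intended for a small number of adaptation steps. We report no experiments. The attacks could be misused against systems that train with \eqref{eq:G}, and their small magnitude would make them hard to detect by range checks on rewards.

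\appendix
\section{Regularity Assumptions}\label{app:regular}
\begin{assumption}\label{ass}
The rewards satisfy $|r_i|\le1/H$. The policy has a positive density with respect to a fixed measure on actions. The derivatives $\nabla\log\pi(a|s;\theta)$ and $\nabla^2\log\pi(a|s;\theta)$ are bounded, and the latter is Lipschitz in $\theta$, uniformly in $(s,a)$.
\end{assumption}

We use the following consequences without further comment. The functions $\psi,g_i,\nabla\psi,\nabla g_i$ are bounded and Lipschitz in $\theta$, also when computed from reported rewards. Changing the rewards of a trajectory by $\Delta$ in $\ell_1$ norm changes $R$, $g_i$ and $\nabla g_i$ by $\mathcal O(\Delta)$. Differentiation under the integral gives
\[
\E\psi=0,\qquad\nabla J_i=\E g_i,\qquad\nabla^2J_i=\E[\nabla g_i+\psi g_i^\top],\qquad d_{\rm TV}\big(q_i(\cdot;\theta),q_i(\cdot;\theta')\big)\le C\|\theta-\theta'\|.
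\]
Hence $J_i$, $\nabla J_i$, $\nabla^2J_i$, $\ell_i$ and $\nabla L_\infty$ are bounded and Lipschitz.

We do not assume the global Polyak--\L ojasiewicz inequality used in \cite{li}. With bounded rewards it would force the objective to be constant, because by Ekeland's principle a bounded smooth function on $\R^d$ has a minimizing sequence along which the gradient tends to zero.

We use two published inequalities. Write $\|X\|_n=(\E\|X\|^n)^{1/n}$.
\begin{enumerate}[(P1)]
\item If $X_j$ are independent centered Euclidean vectors with $\|X_j\|\le b_j$, then $\PP(\|\sum X_j\|\ge x)\le2\exp(-x^2/(2\sum b_j^2))$ \cite{pinelis}. Hence $\|\sum X_j\|_n\le C(n\sum b_j^2)^{1/2}$ for $n\ge2$.
\item If $X_1,\dots,X_M$ are i.i.d.\ centered real variables with variance $s^2>0$, then the Wasserstein-1 distance between $\sum X_j$ and $s\sqrt MZ$ is at most $\E|X_1|^3/s^2$ \cite{goldstein}. If $|X_1|\le b$, this is at most $b$.
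\end{enumerate}

\section{Proofs}
\subsection{Proofs in Section~\ref{sec:model}}
In this subsection we condition on $\F_t$ and write $\theta=\theta_t$, $S=S(\D^1)$ and $\hat g=\hat\nabla J_i(\theta,\D^1)$. By (P1),
\begin{equation}\label{eq:mom}
\|S\|_n\le C\sqrt{nM},\qquad\|\hat g-\nabla J_i(\theta)\|_n\le C\sqrt{n/M}.
\end{equation}
In particular, $|L-L_\infty|\le C/\sqrt M$.

\begin{lemma}\label{lem:mean}
Under every $(\rho,\beta)$-attack,
\[
\E[G|i]=\nabla_\theta\big[J_i(\bar\theta_i)\big]+\rho\,\ell_i(\theta)\,\E[uS|i]+\mathcal O\big(M^{-1/2}+\rho+\rho^2\sqrt M\big).
\]
For OSA the term $\rho^2\sqrt M$ is absent. Moreover, $\|\bar G_t\|_n\le Cn\sigma$ for all $n\ge2$.
\end{lemma}
\begin{proof}
The baseline contributes $\E[bS|i]=0$. Integrating out the outer batch gives
\[
\E[G|i]=\E\big[\dout(\Id+\alpha\din\nabla\hat g)\nabla J_i(\theta+\alpha\din\hat g)+\dout J_i(\theta+\alpha\din\hat g)S\,\big|\,i\big].
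\]

First take $\delta=1$. Put $\theta^+=\theta+\alpha\hat g$, and let $g_j,\psi_j$ belong to the $j$th inner trajectory. The point $\theta^+-\alpha g_j/M$ is independent of that trajectory, and $\E\psi_j=0$. Therefore
\[
\E[J_i(\theta^+)S]=\sum_j\E\big[\big(J_i(\theta^+)-J_i(\theta^+-\alpha g_j/M)\big)\psi_j\big]
=\frac\alpha M\sum_j\E\big[\psi_jg_j^\top\nabla J_i(\theta^+)\big]+\mathcal O(1/M).
\]
By \eqref{eq:mom}, replacing $\nabla J_i(\theta^+)$ with $\nabla J_i(\bar\theta_i)$, here and in the first term of $\E[G|i]$, costs $\mathcal O(M^{-1/2})$. What remains is $(\Id+\alpha\nabla^2J_i(\theta))\nabla J_i(\bar\theta_i)=\nabla_\theta[J_i(\bar\theta_i)]$.

Now let $\delta=1+\rho u$. The first term changes pointwise by $\mathcal O(\rho)$. For the second, Taylor expansion in $\delta$ gives
\[
\dout J_i(\theta+\alpha\din\hat g)-J_i(\theta^+)=\rho u\,\ell_i(\theta)+\mathcal O\big(\rho\|\hat g-\nabla J_i(\theta)\|+\rho^2\big),
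\]
with no $\rho^2$ term for OSA, which is linear in $\delta$. Multiply by $S$ and take expectations. By \eqref{eq:mom} and Cauchy--Schwarz, the error is $\mathcal O(\rho+\rho^2\sqrt M)$. This proves the first claim.

For the moment bound, index the sampled tasks by $k$ and write
\[
G_k=\mathcal O(1)+\big(J_{i_k}(\bar\theta_{i_k})-b_k\big)S_k+\xi_kS_k+\xi_k'S_k,
\]
where $\xi_k=\dout J_{i_k}(\theta_k')-J_{i_k}(\bar\theta_{i_k})$ and $\xi'_k=\dout(\hat R(\D_k^2)-J_{i_k}(\theta'_k))$. Given the task indices, the average of the second terms is a sum of $IM$ independent centered vectors of norm $\mathcal O(1/I)$. Its $L^n$ norm is at most $C\sqrt{nM/I}$. Next, $|\xi_k|\le C(\rho+\|\hat g_k-\nabla J_{i_k}(\theta)\|)$, so $\|\xi_kS_k\|_n\le Cn(c+1)$ by \eqref{eq:mom}. Finally, given the inner batches and the multipliers, the $\xi'_k$ are independent, centered and bounded. By (P1) and Minkowski's inequality,
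\[
\Big\|\frac1I\sum_k\xi_k'S_k\Big\|_n\le\frac{C\sqrt n}I\Big(\sum_k\|S_k\|_n^2\Big)^{1/2}\le Cn\sqrt{M/I}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Condition on $i$, put $X=\ip vS$, and let $Q$ be the quantile function of $|X|$. Since $|u|\le1$ and $\PP(u\neq0)\le\beta$,
\[
|\E[uX]|\le\E\big[|X|\mathbf 1\{u\ne0\}\big]\le\int_{1-\beta}^1Q(y)\,dy .
\]
The rule \eqref{eq:sign} gives $\ell_i\E[uX]=|\ell_i|\int_{1-\beta}^1Q$. The Wasserstein-1 distance is the $L^1$ distance between quantile functions, and taking absolute values does not increase it. Hence (P2) yields
\[
\int_{1-\beta}^1Q(y)\,dy=\kappa_\beta\sqrt M\,\|v\|_{F_i(\theta)}+\mathcal O(\|v\|).
\]
This also holds when $\|v\|_{F_i}=0$, since then $X=0$. Substitute in Lemma~\ref{lem:mean}, average over $i$, and use $M^{-1/2}+\rho+\rho^2\sqrt M\le(1+c)^2/\sqrt M$.
\end{proof}

\subsection{Proofs in Section~\ref{sec:attack}}
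The following lemma parameterizes $\V$ in a Lipschitz way, even where $F_i$ is singular.

\begin{lemma}\label{lem:fisher}
There are Hilbert spaces $\mathcal H_i$ and operators $\Gamma_i(\theta):\mathcal H_i\to\R^d$, bounded by $C$ and $C$-Lipschitz in $\theta$, with $\Gamma_i\Gamma_i^*=F_i$. Consequently $\Gamma_i$ maps the unit ball onto $F_i^{1/2}\mathbb B$, and
\[
|\Lambda(\theta,v)-\Lambda(\theta',v)|\le C(1+c)\|v\|\|\theta-\theta'\|.
\]
\end{lemma}
\begin{proof}
Regard $q_i(\cdot;\theta)$ as a density with respect to a fixed measure $\nu_i$. Let $\mathcal H_i=L^2(\nu_i)$ and $\Gamma_i(\theta)^*v=\ip v{\psi}\sqrt{q_i}$. The pointwise derivative of this function in a unit direction $e$ is
\[
\big(v^\top(\nabla\psi)e+\tfrac12\ip v\psi\ip e\psi\big)\sqrt{q_i},
\]
whose $L^2$ norm is at most $C\|v\|$. Integrating along a segment proves the Lipschitz bound. The other claims follow from $\|\Gamma_i^*v\|=\|v\|_{F_i}$.
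\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
For a path $x$, write $z_t=x(t\eta)$, $y_t=(z_{t+1}-z_t)/\eta$ and $e_t=\theta_t-z_t$. Admissible paths have speed at most $C'$. In both (a) and (b), we arrange that $y_t$ is $\F_t$-measurable and
\begin{equation}\label{eq:shift}
\ip{e_t}{m_t-y_t}\le C'\|e_t\|^2+C'(\eta+M^{-1/2})\|e_t\|.
\end{equation}

For (b), Tracking Attack uses $v=-e_t$. Admissibility and Lemma~\ref{lem:fisher} give $\ip v{y_t}\le\Lambda(z_t,v)+C'\eta\|v\|$. Proposition~\ref{prop:drift} gives $\ip v{m_t}\ge\Lambda(\theta_t,v)-C'\|v\|/\sqrt M$. Subtracting and using Lemma~\ref{lem:fisher} again proves \eqref{eq:shift}.

For (a), we build $x$ one interval at a time. Given $z_t$, put $v=e_t$ and
\[
\omega_i=\sign(\ell_i(z_t))\,\Gamma_i(z_t)^*v/\|\Gamma_i(z_t)^*v\|,
\]
with $\omega_i=0$ if the denominator vanishes. On $[t\eta,(t+1)\eta]$, let $x$ solve
\[
\dot x=\nabla L_\infty(x)+c\kappa_\beta\sum_ip_i\ell_i(x)\Gamma_i(x)\omega_i .
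\]
The right side is bounded, Lipschitz and contained in $\V(x)$. So the solution is unique, admissible and $\F_t$-measurable. At $x=z_t$, the inner product of the right side with $v$ equals $\Lambda(z_t,v)$. Hence $\ip v{y_t}\ge\Lambda(z_t,v)-C'\eta\|v\|$. The upper bound in Proposition~\ref{prop:drift} and Lemma~\ref{lem:fisher} now give \eqref{eq:shift}.

In either case $e_{t+1}=e_t+\eta(\bar G_t-y_t)$. By \eqref{eq:shift}, Lemma~\ref{lem:mean} and Young's inequality,
\[
\E[\|e_{t+1}\|^2|\F_t]\le(1+C'\eta)\|e_t\|^2+C'\eta\big(\eta^2+1/M+\eta\sigma^2\big).
\]
Since $e_0=0$, $\eta^2\le\eta\sigma^2$ and $N\eta=T$, iteration proves (a) and (b). Part (c) follows because $L_\infty$ is Lipschitz and $|L-L_\infty|\le C/\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
At a regular point, $h(\theta,v)=h(\theta,-v)>0$ for $v\ne0$. Therefore $\min_{\|v\|=1}\Lambda(\theta,v)$ has the sign of $c-c^*(\theta)$.

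(a) Join $\theta_0$ to $\theta^\dagger$ by a polygonal path in $\Omega_c$. By compactness, there are $\mu\in(0,1]$ and $\epsilon_0>0$ such that $\Lambda(\theta,v)\ge3\mu\|v\|$ whenever $\theta$ is within $\epsilon_0$ of the path. Let $x$ follow the path at speed $\mu$, arrive by time $T_0$, and then rest. Choose $M_0\ge c^2$ so that the error in Proposition~\ref{prop:drift} is at most $\mu\|v\|$. With the notation of the previous proof and $d_t=\|e_t\|$, Tracking Attack gives
\[
\ip{e_t}{m_t-y_t}\le-\mu d_t\qquad\text{whenever }d_t\le\epsilon_0 .
\]

Let $X_t=\bar G_t-y_t$ and $\lambda=2\gamma/(\eta\sigma^2)$, where $\gamma$ is a small constant. Then $\lambda\eta\sigma\le2\gamma$. Expanding the exponential and using the moment bound of Lemma~\ref{lem:mean}, we obtain for small $\gamma$
\[
\E[e^{\lambda\eta\|X_t\|}|\F_t]\le2,\qquad\E[\|X_t\|^2e^{\lambda\eta\|X_t\|}|\F_t]\le C\sigma^2 .
\]
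We may assume $\eta\sigma^2\le\gamma\epsilon$, since otherwise the claimed lower bound is negative.

Suppose that $\epsilon/2\le d_t\le\epsilon$. Concavity of the square root gives
\[
d_{t+1}-d_t\le\eta\ip{e_t}{X_t}/d_t+\eta^2\|X_t\|^2/(2d_t),
\]
so $\E[d_{t+1}-d_t|\F_t]\le-(\mu-C\gamma)\eta$. Also $|d_{t+1}-d_t|\le\eta\|X_t\|$. From $e^y\le1+y+y^2e^{|y|}$ we get, for small $\gamma$,
\[
\E[e^{\lambda(d_{t+1}-d_t)}|\F_t]\le1-\lambda\eta(\mu-C\gamma)+C\lambda^2\eta^2\sigma^2=1-\lambda\eta(\mu-3C\gamma)\le1 .
\]
If instead $d_t<\epsilon/2$, then $\E[e^{\lambda d_{t+1}}|\F_t]\le2e^{\lambda\epsilon/2}$. Let $\zeta$ be the first time that $d_t>\epsilon$. The two cases give $\E e^{\lambda d_{N\wedge\zeta}}\le1+2Ne^{\lambda\epsilon/2}$. By Markov's inequality, $\PP(\zeta\le N)\le3Ne^{-\lambda\epsilon/2}$, as required.

(b) There are a unit vector $v$ and $\mu,\epsilon_0>0$ such that $\Lambda(\theta,v)\le-2\mu$ on the ball of radius $\epsilon_0$ about $\theta^\dagger$. For large $M$, Proposition~\ref{prop:drift} gives $\ip v{m_t}\le-\mu$ on this ball under every attack. Count time from a moment at which the learner is in the ball. Let $\zeta$ be the exit time, $\zeta'=\zeta\wedge N$ and $\bar n=\E\zeta'$. By Lemma~\ref{lem:mean},
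\[
\E\|\bar G_{\zeta'-1}\|^2\le\E\sum_{t<\zeta'}\|\bar G_t\|^2\le C\sigma^2\bar n .
\]
Optional stopping gives
\[
\mu\eta\bar n\le\E\ip v{\theta_0-\theta_{\zeta'}}\le2\epsilon_0+C\eta\sigma\sqrt{\bar n}.
\]
Hence $\bar n\le4\epsilon_0/(\mu\eta)+C\sigma^2/\mu^2$. Let $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
The scores of successive actions are martingale differences, so $F_i$ is block diagonal with one block per state. Each block is the expected number of visits to the state times the covariance matrix of the indicators of the actions with free logits. This covariance is positive definite, because all actions have positive probability. Also $\ell_i=J_i(\bar\theta_i)\ne0$. Hence every $\theta$ is regular and $c^*$ is continuous. Take $c$ larger than its maximum on the segment from $\theta_0$ to $\theta^\dagger$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
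Put $\bar c=c\kappa_\beta$. By regularity, there is $k>0$ such that $k\bar c\,\mathbb B\subseteq\V(\theta)-\nabla L_\infty(\theta)\subseteq C\bar c\,\mathbb B$ near $\theta_0$. In this neighborhood an admissible path satisfies
\[
\ip{x-\theta_0}{\dot x}\le-\mu\|x-\theta_0\|^2+C\bar c\|x-\theta_0\|.
\]
For small $c$, it therefore stays within $C\bar c/\mu$ of $\theta_0$. Smoothness and $\nabla L_\infty(\theta_0)=0$ give the upper bound.

For the lower bound, let $C\ge1$ be a Lipschitz constant of $\nabla L_\infty$. On the ball of radius $k\bar c/(2C)$ about $\theta_0$, the set $\V$ contains $(k\bar c/2)\mathbb B$. An admissible path can thus reach the boundary of this ball by time $1$ and rest there. Integrating the hypothesis along the radius shows that the loss is at least $\frac\mu2(k\bar c/(2C))^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
Condition on $\F_t$ and the task indices. Since the dynamics are shared, all inner trajectories are i.i.d. Let $\tau,\tau'$ be two of them, and put $Y=(R^\dagger(\tau)-R^\dagger(\tau'))/\sqrt M$. This variable is symmetric, and $\E Y^2\le1/(2M)$. Hence
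\[
\chi:=(\E\cos Y)^{M-1}\in[3/4,1].
\]
Pair the trajectories of batches $k$ and $k+1$. Writing the sine as the imaginary part of a complex exponential and using independence of the pairs, we get
\[
\E[u_kS_k]=M\chi\,\E[\sin(Y)\psi(\tau)]=\sqrt M\chi\,\nabla J^\dagger(\theta_t)+\mathcal O(M^{-1/2}).
\]
The last step uses $|\sin Y-Y|\le M^{-3/2}$, $\E[R^\dagger(\tau)\psi(\tau)]=\nabla J^\dagger$ and $\E[R^\dagger(\tau')\psi(\tau)]=0$. For OSA, $\sum_ip_i\ell_i=L_\infty\ge R_0$. Lemma~\ref{lem:mean} gives the drift formula with $\lambda=c\chi L_\infty$.

In particular, $m_t=\lambda\nabla J^\dagger+\mathcal O(1)$. The Hessian $\nabla^2J^\dagger=\E[R^\dagger(\psi\psi^\top+\nabla\psi)]$ is bounded. By Young's inequality and Lemma~\ref{lem:mean},
\[
\E[J^\dagger(\theta_{t+1})|\F_t]\ge J^\dagger(\theta_t)+\frac{\eta cR_0}2\|\nabla J^\dagger(\theta_t)\|^2-\frac{C\eta}{cR_0}-C\eta^2\sigma^2 .
\]
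Sum over $t$ and use $0\le J^\dagger\le1$. For negative returns, both $u_k$ and $L_\infty$ change sign.
\end{proof}

\subsection{Proofs in Section~\ref{sec:defense}}
Fix a task and a batch $\D=(\tau_1,\dots,\tau_M)$ sampled at a point $\phi_0$, and let $\T$ be the corresponding operator \eqref{eq:T}. Consider a point $\phi$ with $\|\phi-\phi_0\|\le A/M$. In the next two lemmas, constants may also depend on $A$. Write $g_j=g_i(\tau_j;\phi)$, $\psi_j=\psi(\tau_j;\phi)$, and
\[
w_j=\frac{\pi(\tau_j;\phi)}{\pi(\tau_j;\phi_0)},\qquad D_j=W_j-W_{j-1}=W_{j-1}(w_j-1).
\]
The score is bounded, so $\log w_j=\mathcal O(1/M)$. It follows that
\begin{equation}\label{eq:weights}
W_j=\mathcal O(1),\qquad D_j=\mathcal O(1/M),\qquad\nabla D_j=D_j\sum_{l<j}\psi_l+W_j\psi_j=\mathcal O(1).
\end{equation}
For a continuously differentiable $f$, put
\begin{equation}\label{eq:B}
B_j=f\circ U-f\circ U_j=\frac\alpha M\int_0^1\Big\langle g_j,\nabla f\Big(U_j+\frac{s\alpha}Mg_j\Big)\Big\rangle\,ds .
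\end{equation}
Then
\begin{equation}\label{eq:gradT}
\nabla(\T f)=\nabla(f\circ U)+\sum_jD_j\nabla B_j+\sum_jB_j\nabla D_j .
\end{equation}

\begin{lemma}\label{lem:local}
We have $\nabla(\T f)(\phi)=\int\Xi(dy)\nabla f(y)$ for a matrix-valued measure $\Xi$ that does not depend on $f$. Its total variation in operator norm is at most $C$, and it is supported within distance $C/M$ of $U(\phi_0)$.
\end{lemma}
\begin{proof}
The Jacobians of $U$ and $U_j$ are bounded. By the chain rule and \eqref{eq:weights}, the first two terms of \eqref{eq:gradT} give point masses at $U(\phi)$ and the $U_j(\phi)$, of total size $\mathcal O(1)$. By \eqref{eq:B}, each term of the last sum gives mass $\mathcal O(1/M)$ on the segment from $U_j(\phi)$ to $U(\phi)$. All these points are within $C/M$ of $U(\phi_0)$.
\end{proof}

Let $\mathsf Pf(\phi)=\E_{\D\sim q_i(\cdot;\phi)}f(\phi+\alpha\hat\nabla J_i(\phi,\D))$, computed with true rewards.

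\begin{lemma}\label{lem:stable}
Suppose that $\nabla f$ is bounded and Lipschitz, and allow constants to depend on these two bounds.
\begin{enumerate}[(i)]
\item With true rewards, $\E\nabla(\T f)(\phi)=\nabla\mathsf Pf(\phi)$.
\item Corrupting the rewards changes $\nabla(\T f)(\phi)$ by at most $C\Delta(\D)$.
\item Replacing one trajectory changes $\nabla(\T f)(\phi)$ by at most $C/M$. Hence, with true rewards, $\E\|\nabla(\T f)(\phi)-\nabla\mathsf Pf(\phi)\|^2\le C/M$.
\item $\nabla\mathsf Pf$ is bounded by $C$ and $C$-Lipschitz on $\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Telescoping gives
\[
\T f=W_M\,(f\circ U)-\sum_jW_{j-1}(w_j-1)\,(f\circ U_j).
\]
The first term has mean $\mathsf Pf$ by a change of measure. Each other term has mean zero, because $W_{j-1}$ and $U_j$ do not involve $\tau_j$ and $\E w_j=1$. This holds for every $\phi$. For fixed $M$ the gradients are locally bounded, uniformly in $\D$, so we may differentiate under the expectation.

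(ii) Let $\Delta_j$ be the $\ell_1$ change in the rewards of $\tau_j$, and let $\Delta=\Delta(\D)$ be their average. The maps $U$, $U_j$ and their Jacobians change by $\mathcal O(\Delta)$. Hence so do $\nabla(f\circ U)$ and $\nabla B_j$. By \eqref{eq:B}, $B_j$ changes by $\mathcal O((\Delta+\Delta_j)/M)$. The $D_j$ do not depend on rewards. Now sum in \eqref{eq:gradT} and use \eqref{eq:weights}.

(iii) The maps $U$ and $U_j$, and their Jacobians, differ by $\mathcal O(1/M)$. Thus $B_j$ and $\nabla B_j$ are $\mathcal O(1/M)$, and the middle sum in \eqref{eq:gradT} is itself $\mathcal O(1/M)$. Replace $\tau_l$. The first term of \eqref{eq:gradT} changes by $\mathcal O(1/M)$, and the term $B_l\nabla D_l$ is $\mathcal O(1/M)$. For $j\ne l$, \eqref{eq:B} shows that $B_j$ changes by $\mathcal O(M^{-2})$. For $j<l$, $\nabla D_j$ is unchanged. For $j>l$, both $D_j$ and $W_j$ are multiplied by $1+\mathcal O(1/M)$, and the sum of scores in \eqref{eq:weights} changes by $\mathcal O(1)$, so $\nabla D_j$ changes by $\mathcal O(1/M)$. Each term $B_j\nabla D_j$ with $j\ne l$ therefore changes by $\mathcal O(M^{-2})$. This proves the first claim. The second follows from (i) and the Efron--Stein inequality, summed over coordinates.

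(iv) Take $\phi=\phi_0=\theta$, so that $D_j=0$ and $\nabla D_j=\psi_j$. By (i),
\[
\nabla\mathsf Pf(\theta)=\E_{\D\sim q_i(\cdot;\theta)}\Phi(\theta,\D),\qquad\Phi=\nabla(f\circ U)+\sum_jB_j\psi_j .
\]
Since $B_j$ and $\nabla B_j$ are $\mathcal O(1/M)$ at every point, $\Phi$ is bounded and $C$-Lipschitz in $\theta$. By (iii), replacing one trajectory changes it by at most $C/M$. Batches sampled under $\theta$ and $\theta'$ can be coupled so that the expected number of differing trajectories is at most $CM\|\theta-\theta'\|$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:defense}]
Fix the task, and put $V_{K+1}=J_i$ and $V_k=\mathsf PV_{k+1}$. Then $L^{(K)}$ is the average of $V_1$ over tasks. By Lemma~\ref{lem:stable}(iv) and induction, every $\nabla V_k$ is bounded and $C$-Lipschitz, and so is $\nabla L^{(K)}$.

Let $\T_k$ and $\hat J$ be built from the reported rewards. Applying Lemma~\ref{lem:local} repeatedly, we obtain, for $1\le k\le K+1$,
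\[
\nabla(\T_1\cdots\T_{k-1}f)(\theta)=\int\Xi_k(dy)\nabla f(y).
\]
Here $\Xi_k$ has total variation at most $C$, is supported within $C/M$ of $\phi_k$, and is determined before $\D^k$ is drawn. On the support of $\Xi_{K+1}$, the likelihood ratios in $\hat J$ are bounded, so $\|\nabla\hat J\|\le C$. This proves $\|\Gloo\|\le C$.

Put $Z_k=\T_kV_{k+1}-V_k$ for $k\le K$, and $Z_{K+1}=\hat J-J_i$. By linearity and telescoping,
\begin{equation}\label{eq:tele}
\Gloo-\nabla V_1(\theta)=\sum_{k=1}^{K+1}\int\Xi_k(dy)\nabla Z_k(y).
\end{equation}
Let $Z_k^\circ$ be $Z_k$ computed with the true rewards of $\D^k$. Condition on everything that precedes the draw of $\D^k$, and let $y$ lie in the support of $\Xi_k$. For $k\le K$, Lemma~\ref{lem:stable} gives
\[
\E\nabla Z_k^\circ(y)=0,\qquad\E\|\nabla Z_k^\circ(y)\|^2\le C/M,\qquad\|\nabla Z_k(y)-\nabla Z^\circ_k(y)\|\le C\Delta(\D^k).
\]
The same holds for $k=K+1$, with $M'$ in place of $M$. Indeed, $\nabla\hat J(y)$ is an average of returns multiplied by bounded vectors, and with true rewards its terms are i.i.d.\ with mean $\nabla J_i(y)$.

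Without attack, $Z_k=Z_k^\circ$. Taking means in \eqref{eq:tele} proves unbiasedness, and Minkowski's inequality proves the variance bound. Under attack, the mean of \eqref{eq:tele}, averaged over the task, has norm at most $C\sum_k\E[\Delta(\D^k)|\F_t]\le C\Delta$. This proves (a) and (b).

Finally, smoothness, (b) and Young's inequality give
\[
\E[L^{(K)}(\theta_{t+1})|\F_t]\ge L^{(K)}(\theta_t)+\frac\eta2\|\nabla L^{(K)}(\theta_t)\|^2-C\eta\Delta^2-C\eta^2 .
\]
Summing over $t$ and using $|L^{(K)}|\le1$ proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $H=d=1$ and $(p_1,p_2)=(\frac23,\frac13)$, and let task $i$ start in state $i$. There are two actions, with rewards $r$ and $0$. In state $i$, the policy takes the first action with probability $P_i(\theta)$, where
\[
P_1(\theta)=\tfrac12+\tfrac14\sin\theta,\qquad P_2(\theta)=\tfrac12+\tfrac14\cos\theta .
\]
Assumption~\ref{ass} holds for $0\le r\le1$. Let $r_0=\frac12$ and $r_1=\frac{1+\rho}2$. The problem with $r=r_0$ under CSA with $\delta=1+\rho$ produces the same observations as the problem with $r=r_1$ and $\delta=1$. So $\hat\theta$ has the same law in both. Writing $L_r$ for the objective, it suffices to show that $|L_{r_0}'(\theta)|+|L'_{r_1}(\theta)|\ge2c_0\rho$ for all $\theta$.

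Let $\hat g$ be the empirical policy gradient when $r=1$, and put $Y(s,\theta)=\E_i\E_\D P_i(\theta+s\hat g)$. Then $Y$ is smooth and $L_r(\theta)=rY(\alpha r,\theta)$. If $f(\theta,x)$ is $\lambda$-Lipschitz for $x$ in a bounded interval containing the range of $\hat g$, then the coupling in the proof of Lemma~\ref{lem:stable}(iv) shows that $\theta\mapsto\E_\D f(\theta,\hat g)$ is $C\lambda$-Lipschitz, uniformly in $M$. For $0\le s\le1$, the functions
\[
P_i(\theta+sx)-P_i(\theta)\qquad\text{and}\qquad\big(P_i'(\theta+sx)-P_i'(\theta)\big)x
\]
are $\mathcal O(s)$-Lipschitz. Since $\E\hat g=P_i'(\theta)$, we obtain, with absolute constants,
\begin{align*}
\partial_\theta Y&=\sum_ip_iP_i'+\mathcal O(s)=\frac{2\cos\theta-\sin\theta}{12}+\mathcal O(s),\\
\partial_s\partial_\theta Y&=\Big(\sum_ip_i(P_i')^2\Big)'+\mathcal O(s)=-\frac{\sin2\theta}{48}+\mathcal O(s).
\end{align*}
The two leading terms are periodic and have no common zero. Hence there is $k>0$ such that, at every $\theta$, one of them has absolute value at least $k$. Fix $\alpha\le1$ so small that both errors are at most $k/2$ for $s\le\alpha$. At each $\theta$, either
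\[
|\partial_\theta Y(\alpha r_0,\theta)|\ge k/2\qquad\text{or}\qquad|\partial_\theta Y(\alpha r_1,\theta)-\partial_\theta Y(\alpha r_0,\theta)|\ge k\alpha\rho/4 .
\]
Since $r_0,r_1\ge\frac12$, both cases give $|L_{r_0}'(\theta)|+|L_{r_1}'(\theta)|\ge k\alpha\rho/8$. Take $c_0=k\alpha/16$.
\end{proof}

\end{document}
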